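# The Cost of Context Length in Learning Attention-Style Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of tokens $N$ enters the minimax risk of learning an attention-style interaction $\phi(x^\top Ay)$ from $M$ sequences. The activation $\phi$ is $\beta$-Hölder, $A$ is a $d\times d$ matrix of rank at most $r$, and the tokens are conditionally i.i.d. with an unknown law. Previous upper and lower bounds differ by a power of $N$ and a power of $\log M$. We construct an estimator whose risk is at most of order
$$
\Big(\frac{\kappa}{M}\Big)^{\frac{2\beta}{2\beta+1}}+\frac{\kappa\, rd\log M}{M}+\frac1M\sum_{k=1}^M\min\{1,Nk^{-2\beta}\},
$$
where $\kappa\in[1,N]$ measures the correlation of the noise across tokens. When $\kappa rd^{1+\beta}\le M^{1-\gamma}$ for a fixed $\gamma>0$, the first two terms are optimal up to constants and the third up to a power of $\log M$. The third term gives a phase transition. For independent noise and $\beta>1/2$, the rate is free of $N$ up to $N=M^{2\beta/(2\beta+1)}$. It then deteriorates, and its exponent reaches zero at $N=M^{2\beta}$.

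## 1 Introduction

Self-attention (Vaswani et al., 2017) forms the output at each token by averaging its interactions with the rest of the sequence, and the sequences used in practice keep getting longer. Averaging hides the individual interactions. How much harder is it to recover them from a long context than from a short one?

Zucker, Wang, Lu and Seroussi (2025), henceforth ZWLS, formulated this recovery problem for an interacting particle system (IPS) model of attention. For $rd\le(M/\log M)^{1/(2\beta+1)}$ and large $M$, they placed the squared risk between
$$
(MN)^{-\frac{2\beta}{2\beta+1}}\qquad\text{and}\qquad N\,M^{-\frac{2\beta}{2\beta+1}}(\log M)^{\frac{2\beta}{2\beta+1}+4\max(2\beta,1)}. \tag{1.1}
$$
The multi-head extension of Zucker, Lu and Seroussi (2026) has the same powers of $N$ and also loses logarithms. These bounds identify the exponent of $M$ for fixed $N$, but leave open whether more tokens help or hurt.

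Our contributions are the following.

- **A smaller upper bound** (Theorem 3.1). We remove the logarithm from the nonparametric term for every $\beta>0$, a problem left open in Remark 3.2 of ZWLS. The factor $N$ in that term becomes $N^{2\beta/(2\beta+1)}$ for arbitrarily correlated noise, and $1$ for independent noise. An additive term that depends on the context length remains.
- **Matching lower bounds** (Theorem 4.4). All three terms of the upper bound are needed. The main new construction shows that the context-length term is unavoidable up to logarithms, even when $A$ is known.
- **A phase transition** (Corollary 4.5). We find the minimax exponent for every polynomial growth rate of $N$. For example, take $\beta=1$, fixed $d$, independent noise and $N=M^{2/3}$. Then (1.1) gives the lower bound $M^{-10/9}$ and a trivial upper bound. The minimax risk has order $M^{-2/3}$.

### 1.1 Related works

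**Inference for interacting particles and attention.** The closest works are ZWLS and Zucker, Lu and Seroussi (2026). Both bound the prediction error of least squares and then apply a coercivity inequality of the kind used by Lu et al. (2019). That last step costs the factor $N$. Wang, Seroussi and Lu (2025) obtain a rate without logarithms for radial kernels, fixed $N$ and $\beta\ge1/4$, and they ask what happens as $N$ grows.

**Single-index models and aggregated labels.** Gaïffas and Lecué (2007) attain the univariate rate for single-index regression in fixed dimension. The effect of the number of averaged responses is also studied in learning from label proportions (Yu et al., 2014; Li et al., 2024).

**Estimation by testing.** Our estimator is a tournament in the tradition of Le Cam (1973), with the selection rule of Birgé (2006). Its tests between convex sets follow Goldenshluger, Juditsky and Nemirovski (2015); see also Juditsky and Nemirovski (2021). Bounding an empirical quadratic form from below by counting large values is the idea of the small-ball method (Mendelson, 2015).

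**Lower bounds with unknown design.** Priors that couple the design to the regression function appear in Robins et al. (2009) and Kong and Valiant (2018). Aronow and Lopatto (2026) compare such priors on small clusters of observations. We follow this general strategy, with a different construction that is needed to keep the tokens conditionally i.i.d.

**Notation.** The Euclidean norm is $|\cdot|$, and $[n]=\{1,\dots,n\}$. Constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\beta,L,B,\bar a,\sigma$ and, where it appears, $\gamma$. They never depend on $M,N,d,r,\kappa$ or the token law, and they hide no logarithms.

## 2 Problem formulation

**Model setup and learning task.** Let $M,N\ge2$ and $\mathcal C_d=[0,1]^d/\sqrt d$. We observe $M$ independent copies $(X^m,Y^m)$ of $(X,Y)\in\mathcal C_d^N\times\mathbb R^N$, where
$$
Y=R_{g_\star}[X]+\eta,\qquad R_g[X]_i=\frac1{N-1}\sum_{j\ne i}g(X_i,X_j).
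$$
The target $g_\star$ has the form $g_{\phi,A}(x,y)=\phi(x^\top Ay)$. In an attention layer, $A$ is the product of the query and key matrices.

**Goal of this study.** Error is measured in $L^2_\rho$, where the exploration measure $\rho$ is the law of $(X_1,X_2)$. We write $\|\cdot\|_\rho$ for its norm and study
$$
\mathfrak R=\inf_{\widehat g}\ \sup_{P_X,\,P_\eta,\,g_\star}\mathbb E\|\widehat g-g_\star\|_\rho^2 .
$$
The supremum runs over the laws and functions specified below. This is the benchmark for guarantees that, like the upper bound of ZWLS, are uniform in the token law and use no knowledge of it. A particular token law may allow a smaller risk.

### 2.1 Assumptions on the data distribution

**Assumption 2.1 (Tokens).**

- (A1) The vector $(X_1,\dots,X_N)$ is exchangeable.
- (A2) Given some $\sigma$-algebra $\mathcal X\supseteq\sigma(X_1)$, the tokens $X_2,\dots,X_N$ are i.i.d.
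- (A3) The measure $\rho$ has a continuous density.

Condition (A2) is the form of conditional independence used by Zucker, Lu and Seroussi (2026). Every mixture of i.i.d. sequences satisfies (A1) and (A2). The proof of ZWLS uses conditional independence only through the following weaker property, which we also treat. It is void when $N=2$.

- (A2′) $\mathbb E[h(X_1,X_2)h(X_1,X_3)]\ge0$ for every bounded measurable $h$.

**Assumption 2.2 (Noise).** The noise is independent of $X$. For given $\sigma>0$ and $\kappa\in[1,N]$, and all $t\in\mathbb R$, $i\in[N]$, $v\in\mathbb R^N$,
$$
\mathbb Ee^{t\eta_i}\le e^{\sigma^2t^2/2},\qquad \mathbb Ee^{\langle v,\eta\rangle}\le e^{\kappa\sigma^2|v|^2/2}.
$$

Independent coordinates give $\kappa=1$. By Hölder's inequality, the first condition always implies the second with $\kappa=N$. Thus $\kappa=N$ is the setting of ZWLS, who assume only that each coordinate is centered and sub-Gaussian.

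### 2.2 Function classes

Fix $\beta,L,B,\bar a>0$ and $2\le r\le d$. With $l=\lceil\beta\rceil-1$, define
$$
\mathcal F=\big\{\phi:[-\bar a,\bar a]\to[-B,B]\ :\ |\phi^{(l)}(u)-\phi^{(l)}(v)|\le L|u-v|^{\beta-l}\ \text{ for all }u,v\big\},
$$
$$
\mathcal A=\{A\in\mathbb R^{d\times d}:2\le\operatorname{rank}A\le r,\ \|A\|_{\rm op}\le\bar a\},\qquad \mathcal G=\{g_{\phi,A}:\phi\in\mathcal F,\ A\in\mathcal A\}.
$$
This is the class of ZWLS, up to a convention at integer $\beta$ that affects only constants. The set $\mathcal F$ is convex and compact in the supremum norm. Its members satisfy $|\phi(u)-\phi(v)|\le C|u-v|^\alpha$, where $\alpha=\min\{\beta,1\}$.

Define the *context term*
$$
\tau=\tau_{M,N}=\frac1M\sum_{k=1}^M\min\{1,Nk^{-2\beta}\}.
$$
It equals $1$ when $N\ge M^{2\beta}$. For $N\le M^{2\beta}$, splitting the sum at $k=N^{1/(2\beta)}$ gives
$$
\tau\asymp\begin{cases}N^{1/(2\beta)}/M,&\beta>1/2,\\ (N/M)\log(eM/N),&\beta=1/2,\\ N/M^{2\beta},&\beta<1/2.\end{cases} \tag{2.1}
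$$

## 3 Upper bound

The estimator runs a tournament between convex pieces of $\mathcal G$. Set $\varepsilon=\min\{1,(\kappa/M)^{\beta/(2\beta+1)}\}$. Take a smallest $\varepsilon$-net $\{\phi_a\}\subset\mathcal F$ in the supremum norm and a smallest $(MN)^{-1/(2\alpha)}$-net $\{A_b\}\subset\mathcal A$ in the operator norm. To each pair $k=(a,b)$ attach a center and a cell,
$$
g_k=g_{\phi_a,A_b},\qquad \mathcal K_k=\{g_{\phi,A_b}:\phi\in\mathcal F,\ \|\phi-\phi_a\|_\infty\le\varepsilon\}.
$$
Stack the $M$ samples into vectors $\mathbf Y,\boldsymbol\eta,\mathbf R_g\in\mathbb R^{MN}$. The sets $\mathcal V_k=\{\mathbf R_g:g\in\mathcal K_k\}$ are compact and convex. Let $\Delta_{kl}$ be the Euclidean distance between $\mathcal V_k$ and $\mathcal V_l$.

If $\Delta_{kl}>0$, take a closest pair $(y_k,y_l)\in\mathcal V_k\times\mathcal V_l$. Say that $l$ *defeats* $k$ if $|\mathbf Y-y_l|\le|\mathbf Y-y_k|$. Define
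$$
D_k=\max\{\Delta_{kl}:l\text{ defeats }k\},\qquad \widehat k=\operatorname*{arg\,min}_kD_k,\qquad \widehat g=g_{\widehat k}, \tag{3.1}
$$
with $\max\emptyset=0$ and ties broken in a fixed order. The hyperplane bisecting a closest pair does not depend on the choice of pair and varies continuously with the inputs, so $\widehat g$ is measurable.

**Theorem 3.1.** *Under (A1), (A2) and Assumption 2.2, the estimator (3.1) satisfies, for all $M,N\ge2$ and $2\le r\le d$,*
$$
\sup_{g_\star\in\mathcal G}\mathbb E\|\widehat g-g_\star\|_\rho^2\ \lesssim\ \Big(\frac\kappa M\Big)^{\frac{2\beta}{2\beta+1}}+\frac{\kappa\,rd\log M}{M}+\tau_{M,N}. \tag{3.2}
$$
*When $\kappa=N$, condition (A2) may be replaced by (A2′).*

**Remark 3.2.** For fixed $N$ and $d$, the bound is $O(M^{-2\beta/(2\beta+1)})$. It therefore matches, with no logarithmic gap, the lower bound that ZWLS state for each fixed token law. In their range of $rd$, each term of (3.2) is at most of the order of the upper bound in (1.1), even when $\kappa=N$.

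The proof, given in Appendix A, has to overcome two difficulties.

1. *Unequal damping.* Averaging shrinks some components of $g$ by a factor $N^{-1/2}$ and leaves others intact. An approximation error in an intact component can therefore mask a much larger error in a shrunken one. We avoid this by testing whole cells, so that $\phi_\star$ is never approximated inside a test.
2. *Coercivity on the sample.* Cells that are far apart in $L^2_\rho$ must stay apart under $g\mapsto\mathbf R_g$. This requires a coercivity inequality that holds on the sample, for all of $\mathcal G$ at once.

The next lemma supplies that inequality. Its remainder produces the context term.

**Lemma 3.3 (Empirical coercivity).** *Assume (A1) and either (A2) or (A2′). There is a random variable $\Xi\ge0$, depending only on the inputs, such that*
$$
\|g-g'\|_\rho^2\le\frac CM|\mathbf R_g-\mathbf R_{g'}|^2+\Xi\qquad\text{for all }g,g'\in\mathcal G .
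$$
*Under (A2), $\mathbb E\Xi\lesssim\tau+rd\log(eN)/M$. Under (A2′), $\mathbb E\Xi\lesssim\frac NM\big(rd+\sum_{k\le M}k^{-2\beta}\big)$.*

## 4 Lower bound

We now show that each term of (3.2) is needed. The proofs are in Appendix B. They all use the noise
$$
\eta\sim\mathcal N(0,\Sigma),\qquad \Sigma=\frac{\sigma^2}2\Big(I+\frac\kappa N\mathbf 1\mathbf 1^\top\Big), \tag{4.1}
$$
which satisfies Assumption 2.2 and both noise conditions of ZWLS. The first lemma lets us work with discrete tokens and rank-one matrices.

**Lemma 4.1.** *Let $\mathfrak R'$ be the minimax risk under the noise (4.1) when $P_X$ ranges over all mixtures of i.i.d. sequences in $\mathcal C_d$, with or without densities, and the constraint $\operatorname{rank}A\ge2$ is dropped. Then $\mathfrak R\ge\mathfrak R'$.*

The first two terms follow from Fano's inequality, applied to designs whose signal is almost parallel to the top eigenvector of $\Sigma$.

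**Lemma 4.2.** *(i) For all parameter values, $\mathfrak R'\gtrsim\min\{1,(\kappa/M)^{2\beta/(2\beta+1)}\}$.*

*(ii) If $\kappa rd^{1+\beta}\le M^{1-\gamma}$ with $\gamma>0$, then $\mathfrak R'\gtrsim\kappa rd\log M/M$.*

For the context term, we hide the sign of a coarse feature of $\phi$ behind its fine features. The token law is tilted so that the fine features cancel the correlation between the coarse feature and the output. The obstacle is that two sequences meeting the same fine feature can be subtracted, which exposes the sign. We therefore split the cancellation into $T\asymp\log M$ shares, in the spirit of secret sharing. The sign stays hidden as long as any one share does.

For an integer $T$, define a set of token types and a grid of share values:
$$
\mathcal T=\{\circ,+,-,1,\dots,T\},\qquad \delta=\frac1{T\sqrt N},\qquad S=\{k\delta:k\in\mathbb Z,\ |k|\le T^4\}.
$$
For $\mathbf t\in\mathcal T^N$, let $n_t$ be the number of entries of type $t$.

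**Lemma 4.3.** *There is an absolute constant $T_0$ such that, for $T\ge T_0$ and $N\ge T^8$, some random pair $(\mathbf t,\mathbf e)\in\mathcal T^N\times S^T$ has the following properties.*

- *(D1) Given $\mathbf e$, the vector $\mathbf t$ is a mixture of i.i.d. sequences.*
- *(D2) $\mathbb P(t_1=\circ,\ t_2=+)\ge1/128$.*
- *(D3) Let $\Lambda=n_+-n_-+\sum_{j=1}^Tn_je_j+\sqrt N\,W$, where $W\sim\mathcal N(0,1)$ is independent of $(\mathbf t,\mathbf e)$. For every $i\in[T]$, the laws of*
$$
(\mathbf t,\ e_{<i},\ e_{>i},\ \Lambda)\qquad\text{and}\qquad(\mathbf t,\ -e_{<i},\ e_{>i},\ -\Lambda)
$$
*are within $e^{-T}$ in total variation.*

Storing the shares as values of $\phi$ at randomly assigned points gives our main lower bound.

**Theorem 4.4 (Minimax lower bound).** *For all $M,N\ge2$, $2\le r\le d$ and $\kappa\in[1,N]$,*
$$
\mathfrak R\ \gtrsim\ \min\Big\{1,\Big(\frac\kappa M\Big)^{\frac{2\beta}{2\beta+1}}\Big\}+\frac{\tau_{M,N}}{(\log M)^{14\beta+7}} .
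$$
*If $\kappa rd^{1+\beta}\le M^{1-\gamma}$ with $\gamma>0$, then also $\mathfrak R\gtrsim\kappa rd\log M/M$.*

For bounded $\kappa$, the last condition covers the whole range of $rd$ in ZWLS once $M$ is large, with any $\gamma<\beta/(2\beta+1)$. Combining Theorems 3.1 and 4.4 with (2.1) gives the following rates.

**Corollary 4.5.** *Let $N_c=M^{\frac{2\beta}{2\beta+1}\min\{1,2\beta\}}$ if $\beta\ne1/2$, and $N_c=\sqrt M/\log M$ if $\beta=1/2$.*

*(a) If $\kappa=1$, $rd^{1+\beta}\le M^{1-\gamma}$ and $N\le N_c$, then*
$$
\mathfrak R\asymp M^{-\frac{2\beta}{2\beta+1}}+\frac{rd\log M}M .
$$

*(b) If $\kappa=1$, $d$ is fixed and $N=\lceil M^\nu\rceil$ with $\nu>0$, then*
$$
\lim_{M\to\infty}\frac{-\log\mathfrak R}{\log M}=\min\Big\{\frac{2\beta}{2\beta+1},\ \frac{(2\beta-\nu)_+}{\max\{1,2\beta\}}\Big\}.
$$

*(c) If $\kappa=N$, $\beta\ge1/2$ and $Nrd^{1+\beta}\le M^{1-\gamma}$, then under either (A2) or (A2′),*
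$$
\mathfrak R\asymp\Big(\frac NM\Big)^{\frac{2\beta}{2\beta+1}}+\frac{Nrd\log M}M .
$$

## 5 Conclusions

With independent noise, the worst-case rate for learning an attention-style interaction is unaffected by context length up to a polynomial threshold. Beyond it, fine features of the activation can mask coarse ones, and the risk grows polynomially in $N$. With arbitrarily correlated noise and $\beta\ge1/2$, the effective sample size is $M/N$.

Several questions remain. Our bounds on the context term differ by a power of $\log M$. Its lower bound uses dependent tokens of unknown law, so it says nothing about independent tokens or a known law. Finally, the tournament has exponentially many cells, and we do not know an efficient estimator with the same guarantee.

## A Appendix: upper bound proofs

We first record three covering estimates, for $0<s\le1$. The class $\mathcal F$ has an $s$-net in the supremum norm of log-cardinality at most $Cs^{-1/\beta}$ (Kolmogorov and Tikhomirov, 1959).

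Every $A\in\mathcal A$ factors as $Q_1Q_2^\top$, with $d\times r$ factors of operator norm at most $\sqrt{\bar a}$. By volume comparison, each factor ranges over a set with an $s$-net of size $(1+2\sqrt{\bar a}/s)^{rd}$. Hence $\mathcal A$ has an $s$-net of log-cardinality at most $Crd\log(e/s)$. Net points can be moved into the set being covered by doubling the radius.

Since the activations are uniformly $\alpha$-Hölder, the class $\mathcal H=\{(g-g')/(2B):g,g'\in\mathcal G\}$ has an $(s/4)$-net $\mathcal H_s$ in the supremum norm with
$$
\log(1+|\mathcal H_s|)\lesssim s^{-1/\beta}+rd\log(e/s). \tag{A.1}
$$

### A.1 Proof of Lemma 3.3

Set $s_0=(N-1)^{-1/2}$ under (A2), and $s_0=1$ under (A2′).

**Step 1: Truncated coercivity.** We claim that every $h$ with $\|h\|_\infty\le1$ satisfies
$$
\|h\|_\rho^2\le57N\,\mathbb E\min\{s_0^2,\ R_h[X]_1^2\}. \tag{A.2}
$$
Under (A2′) the truncation is inactive, and expanding the square gives $\mathbb ER_h[X]_1^2\ge\|h\|_\rho^2/(N-1)$.

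Under (A2), condition on $\mathcal X$ and put $n=N-1$. The variables $h(X_1,X_j)$, $j\ge2$, are then i.i.d. in $[-1,1]$. Call their mean $\mu$ and their variance $v$. Let $U=\sqrt n\,R_h[X]_1$ and $V=\mathbb EU^2=n\mu^2+v$. Then
$$
\mathbb EU^4\le8(n^2\mu^4+3v^2+4v)\le24V^2+32V .
$$
By Cauchy–Schwarz, $V^2\le\mathbb E\min\{1,U^2\}\cdot\mathbb E(U^2+U^4)$. Since $\mu^2+v\le\min\{V,1\}$, it follows that
$$
\mathbb E\min\{1,U^2\}\ge\frac V{33+24V}\ge\frac{\mu^2+v}{57}.
$$
Averaging over the conditioning proves (A.2).

**Step 2: A single level.** Define $F^h_s(X)=N^{-1}\#\{i:|R_h[X]_i|>s\}$ and
$$
Z_s=\max_{h'\in\mathcal H_s}\Big(\mathbb EF^{h'}_{3s/4}(X)-\frac2M\sum_{m=1}^MF^{h'}_{3s/4}(X^m)\Big)_+ .
$$
A random variable $F\in[0,1]$ satisfies $\mathbb Ee^{-F}\le1-\mathbb EF/2\le e^{-\mathbb EF/2}$. Independence of the samples gives $\mathbb Ee^{MZ_s/2}\le1+|\mathcal H_s|$. Using Jensen's inequality, (A.1) and $Z_s\le1$, we get
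$$
M\,\mathbb EZ_s\lesssim\min\{M,s^{-1/\beta}\}+rd\log(e/s). \tag{A.3}
$$
If $\|h-h'\|_\infty\le s/4$, then $F_s^h\le F^{h'}_{3s/4}\le F^h_{s/2}$. By exchangeability, simultaneously for all $h\in\mathcal H$,
$$
\mathbb P(|R_h[X]_1|>s)=\mathbb EF_s^h(X)\le\frac2M\sum_{m=1}^MF^h_{s/2}(X^m)+Z_s. \tag{A.4}
$$

**Step 3: Summing the levels.** Put $s_j=2^{-j}s_0$. For every real $z$,
$$
\min\{s_0^2,z^2\}\le4\sum_{j\ge1}s_j^2\mathbf 1_{\{|z|>s_j\}},\qquad \sum_{j\ge1}s_j^2\mathbf 1_{\{|z|>s_j/2\}}\le6z^2 .
$$
Together with (A.2) and (A.4), these inequalities give
$$
\|h\|_\rho^2\le57\Big(\frac{48}M|\mathbf R_h|^2+4N\sum_{j\ge1}s_j^2Z_{s_j}\Big)\qquad\text{for all }h\in\mathcal H .
$$
This is the asserted inequality, with $\Xi=912B^2N\sum_js_j^2Z_{s_j}$.

For $s\le1$ we have $\min\{M,s^{-1/\beta}\}\le2\,\#\{k\in[M]:s\le k^{-\beta}\}$. Inserting this in (A.3) and summing over $j$ first yields
$$
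\mathbb E\Xi\lesssim\frac NM\Big(\sum_{k=1}^M\min\{s_0^2,k^{-2\beta}\}+s_0^2\,rd\log(e/s_0)\Big).
$$
The two choices of $s_0$ give the two stated bounds. $\square$

### A.2 Proof of Theorem 3.1

The loss never exceeds $4B^2$, so we may assume $\kappa\le M$ and $N\le M^{2\beta}$. The number $K$ of cells then satisfies $\log(2K)\lesssim\varepsilon^{-1/\beta}+rd\log M$.

**Step 1: Only nearby cells defeat the true cell.** Write $g_\star=g_{\phi_\star,A_\star}$, and let $k_\star=(a,b)$ index net points nearest to $\phi_\star$ and $A_\star$. The function $\bar g=g_{\phi_\star,A_b}$ lies in $\mathcal K_{k_\star}$ and satisfies $\|\bar g-g_\star\|_\infty\le C_0(MN)^{-1/2}$. Hence $|\mathbf R_{\bar g}-\mathbf R_{g_\star}|\le C_0$.

Fix $l$ with $\Delta_{k_\star l}>0$, and set $u_l=(y_l-y_{k_\star})/\Delta_{k_\star l}$ for the corresponding closest pair. The point $y_{k_\star}$ is the projection of $y_l$ onto the convex set $\mathcal V_{k_\star}$, so $\langle u_l,\mathbf R_{\bar g}-y_{k_\star}\rangle\le0$. If $l$ defeats $k_\star$, then
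$$
\tfrac12\Delta_{k_\star l}\le\langle u_l,\mathbf Y-y_{k_\star}\rangle\le C_0+\langle u_l,\boldsymbol\eta\rangle .
$$
The unit vectors $u_l$ depend only on the inputs. Given the inputs, each $\langle u_l,\boldsymbol\eta\rangle$ is sub-Gaussian with variance proxy $\kappa\sigma^2$. A union bound and integration of the tail give
$$
\mathbb ED_{k_\star}^2\lesssim\kappa\log(2K).
$$

**Step 2: From the tournament to the risk.** If $\Delta_{\widehat kk_\star}>0$, one of these two cells defeats the other. In every case,
$$
\Delta_{\widehat kk_\star}\le\max\{D_{\widehat k},D_{k_\star}\}=D_{k_\star}.
$$
So some $g\in\mathcal K_{\widehat k}$ and $g'\in\mathcal K_{k_\star}$ satisfy $|\mathbf R_g-\mathbf R_{g'}|\le D_{k_\star}$. Also $\|\widehat g-g\|_\infty\le\varepsilon$ and $\|g'-g_\star\|_\infty\le2\varepsilon+C_0(MN)^{-1/2}$. Lemma 3.3 now gives
$$
\mathbb E\|\widehat g-g_\star\|_\rho^2\lesssim\varepsilon^2+\frac\kappa M\big(\varepsilon^{-1/\beta}+rd\log M\big)+\mathbb E\Xi .
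$$

**Step 3: Deriving the rate.** Our choice of $\varepsilon$ makes $\kappa\varepsilon^{-1/\beta}/M=\varepsilon^2$. Under (A2), $\mathbb E\Xi\lesssim\tau+rd\log M/M$, which proves (3.2).

Under (A2′) with $\kappa=N$, it remains to bound $\frac NM\sum_{k\le M}k^{-2\beta}$. For $\beta\ge1/2$ this is $O(N\log M/M)$. For $\beta<1/2$ it is $O(NM^{-2\beta})$, and $NM^{-2\beta}\le\tau$. Both are absorbed in (3.2). $\square$

## B Appendix: lower bound proofs

Let $p,q\in\mathcal C_d$ be $d^{-1/2}$ times the indicator vectors of two disjoint sets of $\lfloor d/2\rfloor$ coordinates. They are orthogonal, and $|p|^2=|q|^2\ge1/3$. Put $a=\bar a/6$. Below, $c_1$ is a sufficiently small constant and $M_0$ a sufficiently large one.

### B.1 Proof of Lemma 4.1

Take an estimator $\widehat g$ for the original problem, clipped to $[-B,B]$, and data from an instance $(P_X,g_{\phi,A})$ of the relaxed problem. For small $t>0$, replace each token by $\widetilde X_i=(1-t)X_i+tV_i$. Here the $V_i$ are fresh i.i.d. vectors with a continuous density on $\mathbb R^d$ supported in $\mathcal C_d$. The new tokens satisfy (A1)–(A3). Call their exploration measure $\widetilde\rho$.

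Raising any zero among the first two singular values of $A$ to $t$ produces $\widetilde A\in\mathcal A$. With $g=g_{\phi,A}$ and $\widetilde g=g_{\phi,\widetilde A}$, we have
$$
|\widetilde g(\widetilde X_i,\widetilde X_j)-g(X_i,X_j)|\le Ct^\alpha .
$$
Since $\Sigma\succeq\sigma^2I/2$, the law of $(\widetilde X^m,Y^m)_{m\le M}$ is within $C\sqrt{MN}\,t^\alpha$ in total variation of the law of a sample generated by $\widetilde g$.

Apply $\widehat g$ to these modified data and return
$$
\check g(x,y)=\mathbb E_{V,V'}\,\widehat g\big((1-t)x+tV,\ (1-t)y+tV'\big),
$$
where $V,V'$ are independent copies of $V_1$. Jensen's inequality gives $\|\check g-g\|_\rho^2\le\|\widehat g-\widetilde g\|_{\widetilde\rho}^2+Ct^\alpha$. The loss is bounded, so the maximal risk of $\check g$ exceeds that of $\widehat g$ by at most $C\sqrt{MN}\,t^\alpha$. Averaging out the auxiliary randomness can only reduce it. Let $t\to0$. $\square$

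### B.2 Proof of Lemma 4.2

**Step 1: A testing bound.** In both constructions below, $g(X_i,X_j)=f_j$ does not depend on $i$, and the $f_j$ are i.i.d. and centered given a latent variable. With $\bar f=N^{-1}\sum_jf_j$,
$$
R_g[X]=\bar f\mathbf 1-\frac{f-\bar f\mathbf 1}{N-1}.
$$
The two summands lie in the two eigenspaces of $\Sigma$. The Kullback–Leibler divergence between the sample laws under $g$ and under $0$ is therefore
$$
\frac M2\,\mathbb E\big[R_g[X]^\top\Sigma^{-1}R_g[X]\big]=\frac{M\|g\|_\rho^2}{\sigma^2}\Big(\frac1{1+\kappa}+\frac1{N-1}\Big)\le\frac{3M\|g\|_\rho^2}{\sigma^2\kappa}. \tag{B.1}
$$
We use Fano's inequality in the following form (Tsybakov, 2009, Chapter 2). If $K\ge16$ hypotheses are $2s$-separated in $L^2_\rho$, and each has divergence at most $\frac14\log K$ from a common law, then the minimax risk is at least $s^2/2$.

**Step 2: Proof of (i).** Take $X_j=\frac{1+v_j}2p+\frac{1-v_j}2q$, with $v_j$ i.i.d. uniform on $[-1,1]$. Let $A=a(p+q)(p-q)^\top/|p|^4$. Then $\|A\|_{\rm op}\le\bar a$ and $X_i^\top AX_j=av_j$.

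Fix a nonzero $\psi\in C_c^\infty(0,1)$ and put $J=\lceil32\max\{1,M/\kappa\}^{1/(2\beta+1)}\rceil$. For $\omega\in\{0,1\}^J$, define the odd function
$$
\phi_\omega(av)=c_1J^{-\beta}\operatorname{sign}(v)\sum_{j=1}^J\omega_j\psi(J|v|-j+1),
$$
which lies in $\mathcal F$. The Varshamov–Gilbert bound gives $K\ge2^{J/8}\ge16$ words at mutual Hamming distance at least $J/8$. The corresponding interactions have squared distances at least $c_1^2J^{-2\beta}\|\psi\|_2^2/8$. By (B.1), their divergences are at most $Cc_1^2J\le\frac14\log K$. Step 1 gives $\mathfrak R'\gtrsim J^{-2\beta}$, which is (i).

**Step 3: The design for (ii).** If $d<6$ or $M\le M_0$, then (ii) follows from (i) and the hypothesis, which gives $M/\kappa\ge M^\gamma$. Otherwise let $d'$ be the largest power of two not exceeding $d/3$, and put $r'=\min\{r,d'-1\}$. Then $d'\ge\max\{2,d/6\}$ and $r'\ge r/12$.

Take rows $H_1,\dots,H_{r'}\in\{\pm1\}^{d'}$ of a Hadamard matrix that are orthogonal to $\mathbf 1$. For each sequence, draw $\theta$ uniformly from $[r']$ and, independently, $z_1,\dots,z_N$ i.i.d. uniform on $[-1,1]^{d'}$. Set
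$$
X_j=\frac1{2\sqrt d}\big(\mathbf 1+H_\theta,\ \mathbf 1+z_j,\ \mathbf 1-z_j,\ 0\big)\in\mathcal C_d .
$$
Let $U$ have rows $(2\sqrt d/d')(H_k,0,0,0)$, $k\in[r']$, and let $V=\sqrt d\,(0,I,-I,0)$. Then $UX_j$ is the $\theta$-th coordinate vector, $VX_j=z_j$, $\|U\|_{\rm op}\le5$ and $\|V\|_{\rm op}=\sqrt{2d}$. Define
$$
h=\Big(\frac{\kappa rd\log M}M\Big)^{\frac1{2\beta}},\qquad \varrho=\frac{\bar a}{29h\sqrt d},\qquad \phi(u)=c_1h^\beta\sin(u/h).
$$
For $M>M_0$, the hypothesis gives $h\le1$ and $\varrho\ge M^{\gamma/(3\beta)}$. In particular, $\phi\in\mathcal F$.

Let $\Theta\in\mathbb R^{r'\times d'}$ have rows $\Theta_k$ and satisfy $\|\Theta\|_{\rm op}\le4\varrho$. The matrix $A_\Theta=hU^\top\Theta V$ has rank at most $r$ and norm at most $\bar a$, and
$$
g_{\phi,A_\Theta}(X_i,X_j)=c_1h^\beta\sin\langle\Theta_\theta,z_j\rangle .
$$

**Step 4: The packing for (ii).** We use the near-orthogonality of periodic ridge functions, familiar from Shamir (2018). The inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ shows that $\chi(b)=\mathbb E\cos\langle b,z_1\rangle$ satisfies $|\chi(b)|\le\sqrt3/|b|$. If $|b-b'|\ge20$ and $|b+b'|\ge20$, then also $\max\{|2b|,|2b'|\}\ge20$. Hence
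$$
\mathbb E\big(\sin\langle b,z_1\rangle-\sin\langle b',z_1\rangle\big)^2=1-\frac{\chi(2b)+\chi(2b')}2-\chi(b-b')+\chi(b+b')\ge\frac14 .
$$
Call $\Theta$ and $\Theta'$ *close* if $\min_\pm|\Theta_k\pm\Theta'_k|<20$ for at least half of the rows. Matrices that are not close give interactions at squared distance at least $c_1^2h^{2\beta}/8$.

Now let $\Theta$ have i.i.d. $\mathcal N(0,\varrho^2/d')$ entries. Its expected operator norm is at most $2\varrho$ (Vershynin, 2018, Theorem 7.3.1), so $\mathbb P(\|\Theta\|_{\rm op}\le4\varrho)\ge1/2$. Bounding the Gaussian density by its maximum, a row falls in a given ball of radius $20$ with probability at most $(33/\varrho)^{d'}$. So $\Theta$ is close to a given matrix with probability at most
$$
2^{r'}\big(2(33/\varrho)^{d'}\big)^{r'/2}\le(100/\varrho)^{r'd'/2}.
$$
Greedy selection yields $K\ge\frac12(\varrho/100)^{r'd'/2}$ matrices of norm at most $4\varrho$, no two of them close. Thus $K\ge16$ and $\log K\gtrsim rd\log M$. By (B.1), the divergences are at most $3c_1^2\sigma^{-2}rd\log M\le\frac14\log K$. Step 1 gives $\mathfrak R'\gtrsim h^{2\beta}$. $\square$

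### B.3 Proof of Lemma 4.3

All constants in this proof are absolute, and $T$ is large.

**Step 1: The law of $(\mathbf t,\mathbf e)$.** Let $\mu$ give mass $1/4$ to each of $\circ,+,-$ and mass $1/(4T)$ to each of $1,\dots,T$. Put $z=(n_t-N\mu(t))_{t\in\mathcal T}$. For $\mathbf e\in\mathbb R^T$ and $0\le k\le T$, define
$$
\xi_k=n_+-n_-+\sum_{j>k}n_je_j,\qquad w(\mathbf t,\mathbf e)=\mu^{\otimes N}(\mathbf t)\exp\Big(\frac{|z|^2}{32N}-\frac1{96TN}\sum_{k=0}^{T-1}\xi_k^2\Big).
$$
Note that $\Lambda=\xi_0+\sqrt N\,W$. Let $\omega$ be the measure on $\mathcal T^N\times S^T$ with weights $w$, and let $Z$ be its total mass. We give $(\mathbf t,\mathbf e)$ the law $\omega/Z$.

**Step 2: Proof of (D1).** Fix $\mathbf e\in S^T$. Each $\xi_k$ is affine in $z$, with a gradient of squared norm at most $2+T\cdot T^6/N\le3$. The quadratic part of the exponent in $w$ is therefore $\frac12z^\top\Gamma z$ for some $\Gamma\succeq0$.

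We apply the Hubbard–Stratonovich identity $\exp(\frac12z^\top\Gamma z)=\mathbb E\exp\langle\vartheta,z\rangle$, where $\vartheta\sim\mathcal N(0,\Gamma)$. It writes $w(\cdot,\mathbf e)$ as a positive mixture of measures $\mu^{\otimes N}(\mathbf t)\exp\langle\theta,z\rangle$, with $\theta\in\mathbb R^{\mathcal T}$. Each of these is proportional to $\prod_j\mu(t_j)\exp(\theta_{t_j})$, a multiple of an i.i.d. law. This proves (D1).

**Step 3: Typical counts and (D2).** Under $\mu^{\otimes N}$, the vector $z$ is a sum of $N$ independent centered vectors of norm at most $2$. The Hilbert-space Hoeffding inequality (Pinelis, 1994, Theorem 3.5) gives
$$
\mu^{\otimes N}(|z|\ge u)\le2\exp\big(-u^2/(8N)\big),\qquad\text{hence}\qquad \int \exp\big(|z|^2/(16N)\big)\,d\mu^{\otimes N}\le3 .
$$
Let $G=\{\mathbf t:|z|\le T\sqrt N\}$. Since $|S|=2T^4+1$, Cauchy–Schwarz gives
$$
\omega(G^c\times S^T)\le|S|^T\sqrt6\,\exp(-T^2/16)\le \exp(-cT^2). \tag{B.2}
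$$
On $G$ we have $|\xi_T|\le2T\sqrt N$. Because $N\ge T^8$, we also have $n_t\ge N\mu(t)/2$ for every type.

For $\mathbf t\in G$, it follows that $|\xi_T/n_T|\le16T^2/\sqrt N\le\max S$. Choose $e_T\in S$ within $\delta$ of $-\xi_T/n_T$, and set the other shares to zero. Then $|\xi_k|\le\sqrt N/T$ for all $k<T$. Summing these weights over $G$ gives
$$
Z\ge \exp(-1/96)\,\mu^{\otimes N}(G)\ge1/2 .
$$
With (B.2), this shows $\mathbb P(\mathbf t\in G)\ge1/2$. On $G$, both $n_\circ$ and $n_+$ are at least $N/8$. By exchangeability,
$$
\mathbb P(t_1=\circ,\ t_2=+)=\frac{\mathbb E[n_\circ n_+]}{N(N-1)}\ge\frac1{128}.
$$

**Step 4: Removing the bound on one share.** Fix $i\in[T]$. Let $\omega_i$ be the measure with weights $w$ on the set where $\mathbf t\in G$, $e_j\in S$ for $j\ne i$, and $e_i\in\delta\mathbb Z$.

Suppose $\mathbf t\in G$ and $e_i=k\delta$ with $|k|>T^4$. Then
$$
|\xi_{i-1}-\xi_i|=n_i|k|\delta\ge\frac{|k|\sqrt N}{8T^2}\ge2|\xi_T| .
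$$
So some $\xi_l$ with $l<T$ satisfies $|\xi_l|\ge|k|\sqrt N/(16T^2)$. The total weight of these points is at most
$$
|S|^T\exp(T^2/32)\sum_{|k|>T^4}\exp(-ck^2/T^5)\le \exp(-c'T^3).
$$
Together with (B.2), this gives $\|\omega-\omega_i\|_1\le2\exp(-cT^2)$.

**Step 5: Reflection and (D3).** Under $\omega_i$, the unnormalized density of $(\mathbf t,e_{<i},e_{>i},\Lambda)$ at $\Lambda=y$ is $\sum_{e_i\in\delta\mathbb Z}F(e_i)$, where
$$
F(e_i)=w(\mathbf t,\mathbf e)\,(2\pi N)^{-1/2}\exp\big(-(y-\xi_0)^2/(2N)\big).
$$
As a function of $e_i\in\mathbb R$, this is a multiple of a Gaussian density with inverse variance
$$
n_i^2\Big(\frac i{48TN}+\frac1N\Big)\le2N=\frac2{T^2\delta^2}.
$$
By Poisson summation, the sum equals $\delta^{-1}\int_{\mathbb R}F$ up to a relative error of at most $2\sum_{k\ge1}\exp(-\pi^2k^2T^2)\le \exp(-T^2)$.

Now make the substitution
$$
e_{<i}\mapsto-e_{<i},\qquad e_i\mapsto-e_i-2\xi_i/n_i,\qquad y\mapsto-y .
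$$
It fixes $\xi_k$ for $k\ge i$ and negates $\xi_k$ for $k<i$, so it preserves the integrand. It also preserves Lebesgue measure in $e_i$. Hence $\int F$ is invariant under the reflection $(e_{<i},y)\mapsto(-e_{<i},-y)$.

The density under $\omega_i$ therefore differs from its reflection by at most $3\exp(-T^2)\|\omega_i\|_1$ in $L^1$. By Step 4 and $Z\ge1/2$, the total variation distance in (D3) is at most $C\exp(-cT^2)\le \exp(-T)$. $\square$

### B.4 Proof of Theorem 4.4

By Lemmas 4.1 and 4.2, it remains to show $\mathfrak R'\gtrsim\tau/(\log M)^{14\beta+7}$. Set $T=\lceil3\log M\rceil$. If $M\le M_0$, the claim follows from Lemma 4.2(i). The same holds if $N<T^8$, because then
$$
\tau\lesssim T^9M^{-\min\{1,2\beta\}}\lesssim M^{-2\beta/(2\beta+1)}.
$$
We may therefore apply Lemma 4.3. Fix a number of blocks $J\in[M]$.

**Step 1: The interactions.** Take $A=a\,pq^\top/|p|^4$, so that $\|A\|_{\rm op}\le\bar a$. Each token will be either the *query* $p$ or a *key* $uq$ with $0<u\le1$. The score $x^\top Ay$ equals $au$ when $(x,y)=(p,uq)$, and it vanishes for every other pair of such tokens.

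Place $K=JT^3|S|\le3JT^7$ equally spaced points in $[1/2,1]$. Divide them into groups $I_{b,i}$ of size $T^2|S|$, indexed by $b\in[J]$ and $i\in[T]$. A *table* $\pi$ is a family of bijections $\pi_{b,i}:S\times[T^2]\to I_{b,i}$. Put $u_+=1/8$ and $u_-=1/4$. For each table, take a smooth function $f_\pi$ with
$$
f_\pi(0)=0,\qquad f_\pi(u_\pm)=\pm1,\qquad f_\pi\big(\pi_{b,i}(s,\ell)\big)=s\quad(s\in S,\ \ell\in[T^2]).
$$
We build it from disjoint bumps: two of fixed width, and $K$ of width comparable to $1/K$ and height at most $T^3/\sqrt N\le1$. Its $\beta$-Hölder norm is at most $C(1+T^3N^{-1/2}K^\beta)$. For $\zeta=\pm1$, the activations
$$
\phi_{\zeta,\pi}(au)=\zeta\lambda f_\pi(u),\qquad \lambda=c_1\min\{1,\ \sqrt N\,J^{-\beta}T^{-3-7\beta}\},
$$
therefore belong to $\mathcal F$.

**Step 2: The token laws.** Define $P_\pi$ as follows. With probability $1-J/M$, all tokens equal $p$. Otherwise draw independently:

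- a block $b$, uniform on $[J]$;
- a pair $(\mathbf t,\mathbf e)$ from Lemma 4.3;
- tags $\ell_1,\dots,\ell_T$, i.i.d. uniform on $[T^2]$.

Set $u_i=\pi_{b,i}(e_i,\ell_i)$ for $i\in[T]$. Let $X_j=p$ if $t_j=\circ$, and $X_j=u_{t_j}q$ otherwise. By (D1), $P_\pi$ is a mixture of i.i.d. sequences. We pair it with the interaction $g_{\zeta,\pi}=g_{\phi_{\zeta,\pi},A}$.

**Step 3: What the data reveal.** A sequence drawn in the first case has pure noise as its output. In the second case,
$$
R_{g_{\zeta,\pi}}[X]=\zeta\Big(n_+-n_-+\sum_{i=1}^Tn_ie_i\Big)v,\qquad v=\frac\lambda{N-1}\big(\mathbf 1_{\{t_j=\circ\}}\big)_{j\le N}.
$$
For small $c_1$ we have $N|v|^2\le4\lambda^2\le\sigma^2/2$, so $\Sigma-Nvv^\top\succeq0$. We may thus generate the output as
$$
Y=\zeta\Lambda v+\eta',
$$
where, given all the other variables, $\eta'\sim\mathcal N(0,\Sigma-Nvv^\top)$. So $(X,Y)$ is obtained from the *record* $(b,\mathbf t,u_1,\dots,u_T,\zeta\Lambda)$ by a randomization that involves neither $\zeta$ nor $\pi$.

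**Step 4: The sign cannot be tested.** Draw the bijections $\pi_{b,i}$ independently and uniformly. Let $\mathbb Q_\zeta$ be the resulting mixture law of all the records. Condition on which sequences fall in which blocks, and on all tags. The law of these variables does not depend on $(\zeta,\pi)$.

Call a block *good* if it contains at most $T$ sequences and, for some $i$, their $i$-th tags are all distinct. The number of sequences in a block is binomial with parameters $(M,1/M)$, so it exceeds $T$ with probability at most $1/T!$. Given at most $T$ sequences, each index $i$ has a repeated tag with probability at most $1/2$, independently over $i$. Hence all blocks are good, except with probability at most $M(1/T!+2^{-T})$.

The blocks are conditionally independent. Consider a good block $b$ and an index $i$ with distinct tags. Whatever the shares are, the points $u_i$ of its sequences form a uniformly random tuple of distinct elements of $I_{b,i}$. This tuple is independent of the other bijections. The block's records are therefore produced by a fixed Markov kernel from the independent tuples
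$$
(\mathbf t,\ e_{<i},\ e_{>i},\ \zeta\Lambda),
$$
one for each of its sequences.

This kernel is unchanged if $e_{<i}$ is negated in all the tuples at once. Indeed, for $j<i$, the map $(s,\ell)\mapsto\pi_{b,j}(-s,\ell)$ is again a uniform bijection. When $\zeta=-1$, we may thus feed the kernel $(\mathbf t,-e_{<i},e_{>i},-\Lambda)$. By (D3), each sequence then contributes at most $\exp(-T)$ to the total variation distance between the two signs. For $M>M_0$,
$$
\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le M\big(1/T!+2^{-T}+\exp(-T)\big)\le\tfrac12 .
$$
By Step 3, the same bound holds for the mixture laws of the data.

**Step 5: Deriving the rate.** By (D2), the exploration measure of every $P_\pi$ gives mass at least $J/(128M)$ to the pair $(p,u_+q)$. At that pair, $g_{\zeta,\pi}$ equals $\zeta\lambda$. Let $\zeta$ be uniform. By Step 4, the sign of $\widehat g(p,u_+q)$ differs from $\zeta$ with probability at least $1/4$, for any estimator $\widehat g$. Consequently,
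$$
\mathfrak R'\ge\frac{J\lambda^2}{512M}\gtrsim T^{-6-14\beta}\,\frac JM\min\{1,NJ^{-2\beta}\}\qquad\text{for every }J\in[M].
$$
Divide by $J$ and sum over $J\in[M]$. This gives $(1+\log M)\,\mathfrak R'\gtrsim T^{-6-14\beta}\,\tau$, which completes the proof. $\square$
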